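# On the Exact Cost of Policy-Dependent Reward Scaling in Group-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-based reinforcement learning methods, such as Group Relative Policy Optimization (GRPO), divide their updates by quantities that change with the policy. Examples are the answer length and the second moment of AdamW. With a regularizer, the resulting update need not be the gradient of any objective. We determine exactly how close to equilibrium such an update can be driven efficiently. For every smooth regularizer, we give a threshold $\varepsilon^*$ with three properties: (i) training reaches any update norm above $\varepsilon^*$ in a number of steps independent of the number $n$ of parameters; (ii) below $\varepsilon^*$, every algorithm needs $e^{\Omega(n)}$ queries in the worst case, although an exact equilibrium exists; and (iii) for weight decay $\lambda$, the threshold is $\delta\sqrt{2\lambda\Delta/(4-\delta^2)}$, where $\delta$ is the relative range of the scale and $\Delta$ is the available improvement. The lower bound is realized by GRPO with one prompt and binary rewards, and by AdamW with unbiased gradients.

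## 1 Introduction

GRPO and its variants are standard tools for post-training language models (Shao et al., 2024; Yu et al., 2025). Fontana et al. (2026) write ten of these methods as one surrogate objective and study how its updates depart from reward maximization. They show that, without regularization, AdamW with a negligible stabilizer is insensitive to a constant rescaling of the reward. They also note that a regularizer breaks this invariance.

In training, the scale is not constant. Length normalizers and Adam's denominator depend on the current policy, so each update changes the balance between reward and regularizer. This may look harmless, since the reward part of the update can still point exactly along the true gradient. Does some hidden objective still govern training? If not, can a better optimizer make training settle?

This work answers both questions through one threshold on the norm of the expected update. (i) We characterize the threshold for every smooth regularizer, and for scalar, diagonal and matrix scales, with matching upper and lower bounds. For scalar scales, ordinary stochastic training attains it. No change of momentum, clipping or schedule can therefore improve the worst-case tolerance in subexponential time. (ii) For weight decay, we compute the threshold in closed form and identify the objective that governs training above it. (iii) We show that the threshold is sharp for length-normalized GRPO and for the equilibrium equation of AdamW. The lower bounds are unconditional.

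## 2 Related Work

Liu et al. (2025) identify the length bias of GRPO and remove it in Dr. GRPO. Without length weights, Davis and Recht (2025) show that binary-reward GRPO ascends a monotone transform of accuracy. Vojnovic and Yun (2025) describe its stationary policies and its effective KL penalty. Schwab (2026) gives a criterion for a length-normalized update to have a potential, and Gao et al. (2026) find rotational updates for group-dependent rewards. For AdamW, Xie and Li (2024) characterize full-batch limits, and Wang and Ning (2026) study the continuous-time system whose equilibria we consider. These works describe objectives, dynamics and equilibria. Our question is how accurately any algorithm can approach an equilibrium.

Exponential lower bounds for general fixed points go back to Hirsch, Papadimitriou and Vavasis (1989). Rubinstein (2016) treats the Euclidean norm. The closest result to ours is that of Anagnostides et al. (2026) on performative prediction. Together with an algorithm of Diakonikolas (2025), it locates a transition to intractability up to a constant factor, using vector-valued distribution shifts. Here the distortion can be a single positive multiplier, and the transition is located exactly for each regularizer.

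The proofs use several known ideas. Appendix B adapts the path construction of Hirsch et al. and hides it with random directions, as in Carmon et al. (2020). It puts the field in Clebsch form by an oscillation familiar from convex integration (Gromov, 1986). Appendix C uses Maurey's sampling argument (Pisier, 1981).

## 3 Unified Formulation

Consider $G\ge2$ independent answers $o_i$ to a prompt, with rewards $r_i$ and centered advantages $A_i=r_i-\frac1G\sum_jr_j$. At the sampling policy, clipping is inactive, and the surrogate of Fontana et al. (2026) has expected gradient

$$F(\theta)=\mathbb E\Big[\sum_{i=1}^G\sum_{t=1}^{|o_i|}\alpha_{i,t}A_i\nabla\log\pi_\theta(o_{i,t}\mid o_{i,<t})\Big]-\nabla R(\theta).\tag{1}$$

Here $\alpha_{i,t}$ are the token weights, and the regularization coefficient is absorbed into $R$. We study updates in which normalization acts as a policy-dependent scale:

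$$F(\theta)=W(\theta)\nabla f(\theta)-\nabla R(\theta),\qquad\theta\in\mathbb R^n.\tag{2}$$

Sections 5 and 6 derive this form for length normalization and AdamW. It also holds, on any task, when an unbiased gradient is divided by a statistic of an independent batch.

**Scales and regularizers.** Norms are Euclidean or operator norms. Fix $\delta\in(0,1)$ and put $\kappa=\delta/(2-\delta)$. Let $\mathcal W$ be a convex set of symmetric matrices with spectrum in $[1-\delta,1]$ that contains $I$ and $(1-\delta)I$. The main examples are the scalar matrices, the diagonal matrices, and all such matrices. The regularizer satisfies $R\ge0$ and $R(0)\le B$, and $\nabla R$ is $B$-Lipschitz. It need not be convex.

**Instances.** Training starts at $\theta=0$. Fix $\Delta>0$. An *$L$-instance* is a pair $(f,W)$ such that $\nabla f$ and $W:\mathbb R^n\to\mathcal W$ are $L$-Lipschitz and $\sup f\le f(0)+\Delta$. An *$\varepsilon$-rest point* is a point with $|F(\theta)|\le\varepsilon$. For a constant scalar scale, this is the usual stationarity criterion.

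**Queries.** An algorithm knows $R$, $\mathcal W$ and all parameters. A query at $\theta$ returns any information determined by $(f,W)$ in arbitrarily small neighborhoods of $\theta$, including exact values and derivatives. Queries may be adaptive and randomized.

**Training.** We call the following iteration *training*:

$$\theta_{k+1}=\theta_k+\eta\,\frac{W(\theta_k)}{\|W(\theta_k)\|}\,g_k.\tag{3}$$

Given the past, $g_k$ has mean $F(\theta_k)$ and total variance at most $\sigma^2$. For scalar scales the matrix factor is the identity, so Eq. 3 is the ordinary update $\theta_{k+1}=\theta_k+\eta g_k$.

## 4 Threshold for Policy-Dependent Scaling

A *control* is a piecewise constant choice of matrices $W_t\in\mathcal W$ and unit vectors $u_t$ on an interval $[0,T]$, with $T\ge0$. Its path and cost are

$$\theta_t=\int_0^tW_su_s\,ds,\qquad C_\varepsilon(t)=\int_0^t\big(\varepsilon+\langle\nabla R(\theta_s),u_s\rangle\big)\,ds.$$

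The control *attains* $\varepsilon\ge0$ if

$$C_\varepsilon(t)\le\Delta\ \text{ for all }t\le T,\qquad\kappa\,|\nabla R(\theta_T)|\ge\varepsilon.\tag{4}$$

Let $\varepsilon^*$ be the supremum of the attained values. Every smaller nonnegative value is attained.

> **Theorem 1.** Fix $\delta,\Delta,B$ and $\gamma\in(0,1]$. The following hold for every $n$, $\mathcal W$ and $R$ as above.
>
> **(a)** There are $\eta$ and $N$ such that, on every $L$-instance, training visits an $(\varepsilon^*+\gamma)$-rest point within $N$ steps with probability at least $0.99$. Both $N$ and $1/\eta$ are bounded by a polynomial in $L,B,\sigma,\Delta,1/\Delta,1/\gamma,1/\delta,1/(1-\delta)$, independently of $n$.
>
> **(b)** There are $L$ and $n_0$, depending only on $\delta,\Delta,B,\gamma$, and an absolute constant $c>0$, with the following property. If $n\ge n_0$ and $\varepsilon^*>\gamma$, there is a distribution of $L$-instances on which every algorithm with at most $e^{cn}$ queries outputs an $(\varepsilon^*-\gamma)$-rest point with probability at most $e^{-cn}$. Each of these instances has a point with $F=0$.

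The two conditions in Eq. 4 have a direct meaning. With $u=F/|F|$, we have

$$\langle\nabla f,Wu\rangle=|F|+\langle\nabla R,u\rangle.\tag{5}$$

A run that keeps $|F|>\varepsilon$ therefore pays the cost $C_\varepsilon$ out of the available improvement $\Delta$. It cannot remain where $\kappa|\nabla R|$ stays a fixed amount below $\varepsilon$, because there it steadily increases a function that is bounded above.

Once $\kappa|\nabla R|\ge\varepsilon$, the same slope of $f$ can give an update of size at least $\varepsilon$ in either of two opposite directions, depending on the scale. Switching the scale then keeps the parameters moving. The lower bound hides the place where this switch produces a rest point. Appendices A–C contain the proof.

If $R$ is constant, then $\varepsilon^*=0$ for every $\delta$. This is a policy-dependent counterpart of the invariance observed by Fontana et al. (2026). For weight decay, both the threshold and the hidden objective are explicit.

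> **Proposition 2.** Let $R(\theta)=\lambda|\theta|^2/2$ with $\lambda>0$. For every $\mathcal W$,
> $$\varepsilon^*=\delta\sqrt{\frac{2\lambda\Delta}{4-\delta^2}}.\tag{6}$$
> Put $\Psi(\theta)=f(\theta)-\lambda|\theta|^2/2-\varepsilon^*|\theta|$. At every $\theta\ne0$ with $\Psi(\theta)\ge\Psi(0)$,
> $$\langle\nabla\Psi,WF\rangle\ge|F|\,(|F|-\varepsilon^*).$$

The expected training direction thus increases $\Psi$ until the update norm falls to $\varepsilon^*$. Since Eq. 6 does not depend on $\mathcal W$, one scalar normalizer costs as much as a full matrix preconditioner. The derivation is in Appendix D.

## 5 Effects of Length Normalization

Consider one prompt, binary rewards, and answer lengths in $[\ell,\ell']$. Assume that length and reward are independent under every $\pi_\theta$. This is a favorable case, since length carries no information about correctness.

Let $p(\theta)$ be the accuracy. Let $H$ be the increasing transform of Davis and Recht (2025), recalled in Appendix E. For the methods in the first two rows of Table 1, Eq. 1 becomes Eq. 2 with $f=H(p)/\ell$ and $W=wI$.

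| Algorithm | Length factor in $\alpha_{i,t}$ | Scale $w(\theta)$ | $\delta$ |
|---|---|---|---|
| GRPO, GSPO | $1/(G\lvert o_i\rvert)$ | $\mathbb E[\ell/\lvert o_1\rvert]$ | $1-\ell/\ell'$ |
| DAPO, CISPO | $1/\sum_j\lvert o_j\rvert$ | $\mathbb E[G\ell/\sum_j\lvert o_j\rvert]$ | $1-\ell/\ell'$ |
| Dr. GRPO | $1/G$ | constant | $0$ |

*Table 1: Scales induced by the weights listed by Fontana et al. (2026).*

> **Proposition 3.** Fix a method from the first two rows, integers $3\le\ell<\ell'$, an initial accuracy $p_0\in[\frac12,1)$, and $R=\lambda|\theta|^2/2$. Define $\varepsilon^*$ by Eq. 6 with
> $$\delta=1-\ell/\ell',\qquad\Delta=\big(H(1)-H(p_0)\big)/\ell.$$
> For every $\varepsilon<\varepsilon^*$, finding an $\varepsilon$-rest point requires $e^{\Omega(n)}$ queries. This holds for autoregressive policies whose logits have first and second derivatives bounded independently of $n$.

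Theorem 1(a) gives the matching upper bound whenever $f$ is smooth and the gradient variance is bounded.

In the hard instances, the reward part of the update is everywhere a positive multiple of $\nabla p$. The lengths may differ by a single token. On the same policies, Dr. GRPO is stochastic gradient ascent and reaches every tolerance at a dimension-free rate (Ghadimi and Lan, 2013).

Rollouts, importance ratios and clipped gradients can all be simulated by queries. The lower bound therefore covers momentum and repeated clipped updates. Appendix E also shows that it persists when a token-level KL penalty replaces weight decay.

## 6 Effects of Decoupled Weight Decay

Even when the gradient estimator is unbiased, AdamW (Loshchilov and Hutter, 2017) supplies a scale of its own. Let $g$ be an unbiased gradient of an objective $J$, and put $v_j(\theta)=\mathbb E[g_j^2]$. With the moments at their means, the AdamW direction is

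$$F_j(\theta)=\frac{\partial_jJ(\theta)}{\sqrt{v_j(\theta)}+\epsilon_A}-\lambda\theta_j.\tag{7}$$

> **Proposition 4.** Suppose that $J$ has a Lipschitz gradient, $\sup J\le J(0)+\Delta$, and the denominators in Eq. 7 lie in $[s_-,s_+]$, where $0<s_-<s_+$ and $0\le\epsilon_A\le s_-/2$. Put
> $$\delta=1-\frac{s_-}{s_+},\qquad\varepsilon^*=\delta\sqrt{\frac{2\lambda\Delta}{s_-(4-\delta^2)}}.$$
> Every $\varepsilon>\varepsilon^*$ is reached with a number of queries independent of $n$. If $\varepsilon<\varepsilon^*$, and $\lambda\Delta/s_-$ is below a positive constant depending only on $\delta$ and $\varepsilon/\varepsilon^*$, then $e^{\Omega(n)}$ queries are required. This holds for bounded $J$ and bounded unbiased gradients.

In these hard instances, Eq. 7 is exactly the expected AdamW direction at a fixed parameter, for all momentum coefficients. At fixed weight decay, there is thus no general polynomial rate of convergence to AdamW's own equilibrium equation. If the quadratic penalty is placed inside the objective, stochastic gradient ascent with the same oracle reaches stationarity in polynomial time.

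## 7 Conclusion

Policy-dependent scaling combined with a regularizer has an exact worst-case cost. Above $\varepsilon^*$, training retains a dimension-free guarantee. Below it, no algorithm has a subexponential one. A guarantee at smaller tolerances must therefore restrict the problem class or change the update, for example by freezing the normalizer or applying it to the regularizer as well.

## Limitations

The lower bounds use constructed policies and do not show that typical transformers behave this way. Their smoothness constant grows as the tolerance approaches $\varepsilon^*$. The upper bound concerns the best iterate, and a small update does not imply high reward. For matrix scales, it uses Eq. 3 and not AdamW itself. When length and reward are dependent, GRPO need not have the form of Eq. 2, so only the lower bound carries over to that larger class.

## A Training Reaches the Threshold

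### A.1 Preliminary estimates

Put $\bar w=1-\delta/2\ge1/2$. Every $W\in\mathcal W$ satisfies $\|I-W/\bar w\|\le\kappa$. Hence, for unit $u$,

$$\langle\nabla R,u\rangle\ge\langle\nabla R,Wu\rangle/\bar w-\kappa|\nabla R|.\tag{8}$$

Smoothness and $R\ge0$ give $|\nabla R(0)|^2\le2BR(0)$, so $|\nabla R(\theta)|\le B(2+|\theta|)$.

> **Lemma 5.** Suppose that a control attains $\varepsilon>\varepsilon'\ge0$. The first time $t$ with $\kappa|\nabla R(\theta_t)|\ge\varepsilon'$ is at most $(\Delta+2B)/(\varepsilon-\varepsilon')$.

*Proof.* Integrating Eq. 8 gives $\Delta\ge C_\varepsilon(t)\ge(\varepsilon-\varepsilon')t-2B$. ∎

Paths have speed at most one. Taking $\varepsilon'=\varepsilon/2$ gives $\varepsilon/2\le B\big(2+2(\Delta+2B)/\varepsilon\big)$. Thus $\varepsilon^*$ is bounded by a polynomial in $B$ and $\Delta$.

### A.2 Proof of Theorem 1(a)

Below, $K$ denotes polynomial bounds in the parameters of the theorem, independent of $\eta\le1$. Put

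$$\varepsilon=\varepsilon^*+\gamma,\qquad\Phi=f-R/\bar w,\qquad T_0=\frac{2(\Delta+2B+1)}\gamma,\qquad N=\Big\lceil\frac{2T_0}{\eta\gamma}\Big\rceil.$$

Note that $\Phi\le\Phi(0)+\Delta+2B$. Write $F_k=F(\theta_k)$ and $W_k=W(\theta_k)$. Let $k^*$ be the first $k$ at which one of the following holds:

1. $|F_k|\le\varepsilon$;
2. $\kappa|\nabla R(\theta_k)|\ge\varepsilon^*+\gamma/2$;
3. $\Phi(\theta_k)<\Phi(0)-1$;
4. $k=N$.

We show that, with probability at least $0.99$, only the first condition can hold at $k^*$.

For $k<k^*$ we have $f(\theta_k)\ge f(0)-2B-1$. Since $|\nabla f|^2\le2L(\sup f-f)$, the vectors $\nabla f$, $\nabla R$ and $F$ are bounded by $K$ at these iterates. Define

$$u_k=F_k/|F_k|,\qquad t_k=\eta|F_k|/\|W_k\|\in[\eta\gamma,K\eta].$$

The $k$-th step is $t_kW_ku_k$ plus a martingale difference with second moment at most $\eta^2\sigma^2$. By Taylor's formula and Eq. 5, for $k\le k^*$,

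$$\begin{aligned}\theta_k&=\sum_{j<k}t_jW_ju_j+E_k^{(1)},\\ f(\theta_k)-f(0)&=\sum_{j<k}t_j\big(|F_j|+\langle\nabla R(\theta_j),u_j\rangle\big)+E_k^{(2)},\\ R(\theta_k)-R(0)&=\sum_{j<k}t_j\langle\nabla R(\theta_j),W_ju_j\rangle+E_k^{(3)}.\end{aligned}$$

Each error consists of a stopped martingale and Taylor remainders. The martingale has second moment at most $KN\eta^2\le K\eta$. The remainders have expected total absolute value at most $K\eta$. By the inequalities of Doob and Markov, all errors are at most $E=K\sqrt\eta$ with probability at least $0.99$. Work on this event and take $3E\le1$.

Eq. 8 gives

$$\Phi(\theta_{k^*})-\Phi(0)\ge\frac\gamma2\sum_{j<k^*}t_j-1.$$

This excludes condition 3. It also gives $\sum_{j<k^*}t_j\le T_0$. Hence $k^*\le T_0/(\eta\gamma)<N$, which excludes condition 4.

Suppose that condition 2 holds. Consider the control that uses $(W_j,u_j)$ for time $t_j$, for each $j<k^*$. On its $j$-th piece, its path is within $K\sqrt\eta$ of $\theta_j$. Put $\varepsilon'=\varepsilon^*+\gamma/4$. The expansion of $f$ and the bound on $\nabla R$ give

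$$C_{\varepsilon'}(t)\le\min\{\Delta+K\sqrt\eta-3\gamma t/4,\ Kt\}.$$

For inverse-polynomial $\eta$, this is at most $\Delta$ for all $t$. At the endpoint, $\kappa|\nabla R|\ge\varepsilon^*+\gamma/2-BE\ge\varepsilon'$ for such $\eta$. The control attains $\varepsilon'>\varepsilon^*$, a contradiction. ∎

## B A Hard Field with One Multiplier

> **Lemma 6.** There are absolute constants $c_0\in(0,1)$ and $K_0,\rho\ge1$ such that, for every $d\ge K_0$, there are random smooth functions $P,Q,S:\mathbb R^d\to\mathbb R$ with the following properties.
>
> (i) For $|x|\ge\rho$, we have $P=|x|^2/2$ and $Q=S=0$. For $|x|\le\rho$, the functions and their first two derivatives are bounded by $K_0$.
>
> (ii) Put $V=\nabla P+Q\nabla S$. An algorithm with at most $e^{c_0d}$ queries to $(P,Q,S)$ outputs a point with $|V|<c_0$ with probability at most $e^{-c_0d}$.

All constants in this appendix are absolute.

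### B.1 The curve

Fix a smooth even function $b$ that vanishes outside $(-2,2)$ and has $b'>0$ on $(-2,0)$. Let $v_0,\dots,v_N$ be independent uniform unit vectors, with $N\ge6$ chosen below. Let $\mathcal E$ be the event that

$$|\langle v_j,v_k\rangle|\le b(1)/(20b(0))\qquad\text{for all }j\ne k.$$

The construction is conditioned on $\mathcal E$. On this event, a combination of at most ten of the $v_k$ has norm at least half the norm of its coefficient vector. Define

$$Y(s)=\sum_{k=0}^Nb(s-k)v_k-b(3/2)v_0,\qquad-7/4\le s\le N-2.$$

The curve and its first three derivatives are bounded. For $s\le-1$, it moves along the line through $v_0$, and $Y(-3/2)=0$. For some $c_1>0$,

$$|Y(s)-Y(s')|\ge c_1\min\{1,|s-s'|\},\tag{9}$$

$$|Y(s)+aY'(s)|\ge c_1\qquad(a\ge0,\ s\ge-5/4).\tag{10}$$

To verify these bounds, it suffices to find one large coefficient.

- If $0<s'-s\le1/4$, choose $k\ge0$ with $s-k\in[-7/4,-1/2]$. Then $b'$ is bounded below between $s-k$ and $s'-k$.
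- If $s'-s\ge1/4$, choose $k=\max\{0,\lceil s'\rceil\}$. The coefficient difference is at least $b(s'-k)-b(s'-k-1/4)$, which is bounded below.
- For Eq. 10, choose $k=\max\{0,\lceil s\rceil\}$. The coefficient is at least $b(5/4)-b(3/2)$.

For a small constant $r$, consider the tube

$$\mathcal T=\{Y(s)+z:\ -7/4<s<N-2,\ z\perp Y'(s),\ |z|<5r\}.$$

Each $x\in\mathcal T$ has a unique such representation. Indeed, by Eq. 9 two possible parameters differ by $O(r)$. Between them, the function $t\mapsto\langle x-Y(t),Y'(t)\rangle$ has derivative at most $-c_1^2+O(r)<0$, so it has only one zero.

By the implicit function theorem, $\mathcal T$ is open, $s(x)$ and $z(x)$ are smooth, and

$$\nabla s=\frac{Y'}{|Y'|^2-\langle z,Y''\rangle},\qquad\nabla\frac{|z|^2}2=z.$$

Thus $\nabla s$ is a positive multiple of $Y'$ with norm bounded below. The first two derivatives of $s$ and $z$ are bounded. The tube contains a ball of constant radius about $0$ and lies in a ball of constant radius $\rho-1$. We also require $5r\le\min\{c_1/2,b(1)/4\}$.

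### B.2 The field

For a large constant $M$, choose smooth functions with bounded derivatives as follows.

- $\chi(s)$ is zero for $s\le-1.7$, increases to one at $-1.6$, equals one up to $N-4$, and is zero from $N-3$ on.
- $\psi\le0$ is nondecreasing, constant near zero, has $\psi'\ge M$ on $[r,2r]$, and is zero from $3r$ on.
- $m$ equals $-M$ on $[0,r]$ and $M$ on $[2r,3r]$. It is nonnegative afterwards and zero from $4r$ on.

Put $\mu=\chi(s)m(|z|)$ and $V_0=x+\nabla\big(\chi(s)\psi(|z|)\big)+\mu\nabla s$, extending the added terms by zero outside $\mathcal T$. In the tube,

$$V_0=Y(s)+z+\chi\psi'\frac z{|z|}+(\chi'\psi+\chi m)\nabla s.$$

We claim that $|V_0|$ is bounded below except where $x\in\mathcal T$ and $s>N-4$. Outside the tube this holds because $V_0=x$.

**Case 1: $-5/4\le s\le N-4$.** Here $\chi=1$.

- If $|z|\le r$ or $2r\le|z|\le3r$, the component along $Y'$ has size at least $M|\nabla s|-\rho\ge1$.
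- If $r\le|z|\le2r$, the component along $z$ is at least $M-\rho\ge1$.
- If $|z|\ge3r$, then $V_0=Y+aY'+z$ with $a\ge0$. Eq. 10 gives $|V_0|\ge c_1/2$.

**Case 2: $s\le-5/4$.** The curve is straight, so the component orthogonal to $v_0$ has norm at least $|z|$. It remains to consider $|z|\le r$. There the component along $v_0$ is

$$b(s)-b(3/2)+(\chi'\psi-\chi M)|\nabla s|.$$

This is at most $b(1.6)-b(1.5)<0$ for $s\le-1.6$, and at most $-1$ for $s\ge-1.6$. The claim follows.

The coordinate $s$ is not uniformly bounded, so we replace it by an oscillation. Let $\tilde\chi(s,|z|)$ be a cutoff with bounded derivatives, supported in $\mathcal T$ and equal to one near the support of $\mu$. Define

$$P=\frac{|x|^2}2+\chi\psi-\frac{\mu\sin(2\Lambda s)}{2\Lambda},\qquad Q=2\mu\cos(\Lambda s),\qquad S=\frac{\tilde\chi\sin(\Lambda s)}\Lambda.$$

The identity $2\cos^2t-\cos2t=1$ gives

$$V=V_0-\frac{\sin(2\Lambda s)}{2\Lambda}\nabla\mu.$$

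For a large constant $\Lambda$, the claim therefore holds for $V$ as well. Property (i) follows from the derivative bounds.

### B.3 The query bound

If $x\in\mathcal T$ has parameter $s>0$, then $\langle x,v_{\lceil s\rceil}\rangle\ge b(1)-b(1)/5-5r\ge b(1)/2$. Suppose that, for an integer $i\ge1$,

$$\langle x,v_k\rangle<b(1)/2\qquad\text{for all }k>i.\tag{11}$$

Then no point near $x$ lies in the part $s>i$ of the tube. The functions near $x$ are determined by the part $s\le i$, and hence by $v_0,\dots,v_{i+1}$.

Consider an algorithm with $q=\lfloor e^{c_0d}\rfloor$ queries, and take $N=q+6$. Regard its output as query $q+1$. Under the unconditioned law of the $v_k$, simulate the algorithm by answering query $i$ from the part $s\le i$ alone. If this does not define an answer, use a fixed default.

The simulated query $x_i$ is independent of $v_k$ for every $k>i$. We use the bound $\Pr(\langle v,e\rangle\ge t)\le e^{-dt^2/2}$ for a uniform unit vector $v$ and a fixed unit vector $e$ (Ball, 1997). With probability $1-O(N^2e^{-c_2d})$, for some $c_2>0$, the event $\mathcal E$ holds and every $x_i$ with $|x_i|\le\rho$ satisfies Eq. 11.

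On this event, the real and simulated runs agree by induction. The output is not in the part $s>N-4$ of the tube. Conditioning on $\mathcal E$ at most doubles the exceptional probability. Taking $c_0$ small and $K_0$ large proves (ii). ∎

## C No Algorithm Passes the Threshold

This appendix proves Theorem 1(b). Put $\varepsilon=\varepsilon^*-\gamma$ and $\varepsilon_j=\varepsilon+j\gamma/4$ for $j=1,2,3$. We choose parameters $h,M,\nu,\omega$ in this order. Constants depend only on $\delta,\Delta,B,\gamma$ and the parameters already chosen.

### C.1 Regularizing the control

Take a control that attains $\varepsilon_3$, and stop it when $\kappa|\nabla R|\ge\varepsilon_2$ first holds. By Lemma 5, its duration is bounded by a constant. For some constants $K$ and $\Delta_0>0$,

$$C_{\varepsilon_1}(t)\le\min\{\Delta-\gamma t/2,\ Kt\}\le\Delta-4\Delta_0.$$

Let $u^*$ be the unit vector along $\nabla R$ at its endpoint.

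Split the time interval into pieces of length $h$, discarding the remainder. Independently on each piece, replace the control by its value at a uniformly random time $t$ in that piece. The variables $hW_tu_t$ and $h\langle\nabla R(\theta_t),u_t\rangle$ have the original integrals over the piece as their means. Their variances sum to $O(h)$.

By Doob's inequality, some choice keeps all partial sums within $O(\sqrt h)$ of their means. Since $\nabla R$ is Lipschitz, this choice changes the path and the cost uniformly by $O(\sqrt h)$.

Append a piece of length $h$ with control $(I,u^*)$, and call the new duration $T$. Interpolate $W$ and $u$ linearly over windows of length $h^2$ centered at the breakpoints. These operations change the path and cost by $O(h)$. Extend $W$ constantly outside $[0,T]$. Extend $u$ by tapering it linearly to zero on $[-1,0]$ and $[T,T+1]$.

We obtain Lipschitz functions $\widetilde W(s)\in\mathcal W$ and $u(s)$ on $\mathbb R$, with $|u|\le1$ and $\widetilde W(s)=I$ for $s\ge T-h/2$. Put

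$$\Gamma(s)=\int_0^s\widetilde W(t)u(t)\,dt,\qquad a(s)=\langle\nabla R(\Gamma(s)),u(s)\rangle.$$

For small $h$,

$$\int_0^s(\varepsilon_1+a)\le\Delta-3\Delta_0\quad(0\le s\le T),\qquad\kappa a(T)\ge\varepsilon_1.$$

The curve $\Gamma$ is bounded and lies in a subspace of constant dimension. For $n\ge n_0$, choose a unit vector $e$ orthogonal to this subspace.

Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(s)=\varepsilon_1+a(s)+M(-s)_+-M(s-T)_+.$$

The function $a$ is bounded and Lipschitz. Outside $[0,T]$, the function $\varphi$ exceeds its value at the nearer endpoint by at most $O(1/M)$. For large $M$, we therefore have $\sup\varphi\le\Delta-2\Delta_0$. We also have

$$\varphi'-a\ge\varepsilon_1\quad(s\le T),\qquad(1-\delta)\varphi'-a\le-\varepsilon_1\quad(s\ge T).\tag{12}$$

At $s=T$, the second inequality is equivalent to $\kappa a(T)\ge\varepsilon_1$. Its left side is nonincreasing afterwards once $(1-\delta)M\ge\operatorname{Lip}(a)$.

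### C.2 The instance

Write $\theta=x+\nu se$, with $x\in e^\perp$ and $0<\nu\le1$. Take $P,Q,S$ from Lemma 6 on $e^\perp$.

Let $\zeta(x)\in[0,1]$ be a smooth radial cutoff with bounded support. Choose it equal to one for $|x|\le\sup|\Gamma|+2$, with $|\nabla\zeta|\sup|\Gamma|\le1/2$. Put

$$y=x-\zeta(x)\Gamma(s),\qquad\xi=y/\omega^3,\qquad\tau=(s-T)/\omega,\qquad\tau_0=c_0/(2K_0).$$

Let $\vartheta$ be smooth and compactly supported, with $\vartheta(\tau)=\tau$ for $|\tau|\le K_0+1$. Let $\Theta$ be a smooth increasing step, equal to zero below $-\tau_0$ and one above $\tau_0$. Define

$$\begin{aligned}f(\theta)&=\varphi(s)-\omega^2\big[P(\xi)+\vartheta(\tau)S(\xi)\big],\\ W(\theta)&=\widetilde W(s)+\Theta\big(\tau-Q(\xi)\big)\big[(1-\delta)I-\widetilde W(s)\big].\end{aligned}\tag{13}$$

Convexity gives $W\in\mathcal W$. For small $\omega$, we have $\sup f-f(0)\le\Delta-2\Delta_0+O(\omega^2)\le\Delta$.

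The functions $P-|\xi|^2/2$, $Q$ and $S$ have two bounded derivatives. Moreover, $\Gamma'$ is Lipschitz, and $y=x$ outside a bounded set of $x$. Hence $\nabla f$ and $W$ are $L$-Lipschitz for a constant $L$.

### C.3 Locating the rest points

We show that $|V(\xi)|\ge c_0$ implies $|F(\theta)|>\varepsilon$. Since $\|\partial y/\partial x-I\|\le1/2$,

$$|\nabla f|\ge\frac{|\nabla P(\xi)+\vartheta(\tau)\nabla S(\xi)|}{2\omega},\qquad|F|\ge(1-\delta)|\nabla f|-B(2+|\theta|).\tag{14}$$

**Case 1: $s\notin[-1,T+1]$ or $|\xi|\ge\rho$.** Under the first condition, $\Gamma'=0$ and $\vartheta=0$ nearby, so

$$|\nabla f|\ge|\varphi'(s)|\ge M\operatorname{dist}(s,[0,T])-\varepsilon_1.$$

Under the second, $|\nabla f|\ge|\xi|/(2\omega)\ge(1+|y|)/(4\omega)$. If either condition fails, the corresponding variable is bounded.

Now $|\theta|\le|y|+|s|+\sup|\Gamma|$. For large $M$ and small $\omega$, the norm $|\nabla f|$ therefore exceeds any prescribed multiple of $1+|\theta|$ throughout this case. Eq. 14 gives $|F|>\varepsilon$.

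In the remaining cases, $s\in[-1,T+1]$ and $|\xi|<\rho$. Then $\zeta=1$ near $x$, and $\theta=\Gamma(s)+O(\nu+\omega)$. The direction $D=\Gamma'(s)+\nu e$ increases $s$ at unit rate and keeps $y$ fixed. Hence

$$\langle\nabla f,D\rangle=\varphi'(s)+O(\omega).$$

The implicit constants here and below do not depend on $\nu$ or $\omega$.

**Case 2: $\tau\le Q(\xi)-\tau_0$.** Here $W=\widetilde W(s)$ and $s\le T+K_0\omega$. The vector $W^{-1}D$ equals $u(s)+O(\nu)$. By Eq. 12,

$$\langle F,W^{-1}D\rangle=\varphi'(s)-a(s)+O(\nu+\omega)\ge\varepsilon_1-O(\nu+\omega).$$

Since $|W^{-1}D|\le1+O(\nu)$, we get $|F|>\varepsilon$ for small $\nu$ and $\omega$.

**Case 3: $\tau\ge Q(\xi)+\tau_0$.** Here $W=(1-\delta)I$ and $s\ge T-K_0\omega$. Thus $\widetilde W(s)=I$ and $D=u(s)+\nu e$. By Eq. 12 and the Lipschitz continuity of $\varphi'$ and $a$,

$$\langle F,D\rangle=(1-\delta)\varphi'(s)-a(s)+O(\nu+\omega)\le-\varepsilon_1+O(\nu+\omega).$$

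Again $|F|>\varepsilon$.

**Case 4: $|\tau-Q(\xi)|<\tau_0$.** Here $\vartheta(\tau)=\tau$, and

$$|\nabla P+\tau\nabla S|\ge|V(\xi)|-\tau_0K_0\ge c_0/2.$$

Since $\theta$ is bounded, Eq. 14 gives $|F|>\varepsilon$ for small $\omega$.

Every $\varepsilon$-rest point therefore yields a point with $|V|<c_0$. A query at $\theta$ can be answered with one query at $\xi(\theta)$. Lemma 6 with $d=n-1$ gives the query bound.

### C.4 Existence of an exact rest point

The gradient $\nabla f$ differs from $-x/\omega^4-(Ms/\nu)e$ by a bounded vector. On a large sphere, we thus have $\langle\nabla f,\theta\rangle<0$. The estimate in Case 1 also gives $\langle F,\nabla f\rangle>0$ there.

The straight homotopies from $F$ to $\nabla f$, and from $\nabla f$ to $-\theta$, have no zeros on this sphere. Hence $F$ has nonzero Brouwer degree and vanishes inside it. ∎

## D Derivation of the Weight-Decay Threshold

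### D.1 Proof of Proposition 2

For $\varepsilon>0$, put $U(\theta)=\lambda|\theta|^2/2+\varepsilon|\theta|$ and $T_\varepsilon=\varepsilon/(\kappa\lambda)$. If $0<|\theta|\le T_\varepsilon$ and $w\in[1-\delta,1]$, then

$$-\varepsilon\le w(\lambda|\theta|+\varepsilon)-\lambda|\theta|\le\varepsilon.$$

By the spectral theorem, every $W\in\mathcal W$ satisfies

$$|W\nabla U-\lambda\theta|\le\varepsilon.\tag{15}$$

Along any control, $dU/dt\le\varepsilon+\langle\lambda\theta,u\rangle$ almost everywhere until $|\theta|$ first reaches $T_\varepsilon$. A control that attains $\varepsilon$ must reach this radius. Therefore

$$\Delta\ge\frac{\lambda T_\varepsilon^2}2+\varepsilon T_\varepsilon=\frac{\varepsilon^2(4-\delta^2)}{2\lambda\delta^2}.$$

Conversely, a straight path with $W=I$ has increasing cost with exactly this final value. This proves Eq. 6.

Now take $\varepsilon=\varepsilon^*$. If $\Psi(\theta)\ge\Psi(0)$, then $U(\theta)\le\Delta$, so $|\theta|\le T_\varepsilon$. Eq. 15 gives $|W\nabla\Psi-F|\le\varepsilon^*$. Taking the inner product with $F$ finishes the proof. ∎

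### D.2 Bounded hard instances

> **Lemma 7.** Let $R=\lambda|\theta|^2/2$ and $\varepsilon<\varepsilon^*$. The hard instances can be chosen with $W=wI$ and with $f,w$ smooth. Uniformly in $n$, their first two derivatives are bounded and $f-f(0)$ lies in a compact subinterval of $(-\Delta,\Delta)$.

*Proof.* Choose $\varepsilon<\varepsilon_1<\varepsilon^*$ and put $T=\varepsilon_1/(\kappa\lambda)$. Use Cartesian coordinates $\theta=(x,s)$, with $\xi=x/\omega^3$ and $\tau=(s-T)/\omega$.

Choose a smooth $\varphi$ with $\varphi(0)=0$ and compactly supported $\varphi'\ge0$, such that

$$\varphi'\ge\varepsilon_1+\lambda s\quad(s\le T),\qquad\varphi'\le\varepsilon_1+\lambda T\quad(s\ge T).$$

Its range can be made arbitrarily close to $[-\varepsilon_1^2/(2\lambda),\ \Delta(\varepsilon_1/\varepsilon^*)^2]$. Eq. 12 holds with $a(s)=\lambda s$.

Let $\Pi(x)=\omega^2P(\xi)$ for $|\xi|\le2\rho$. Continue $\Pi$ smoothly as a radial function that has slope at least $(\varepsilon_1-\lambda|x|)_+$ and is eventually constant. For small $\omega$, its supremum can be made arbitrarily close to $\varepsilon_1^2/(2\lambda)$.

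Let $\zeta_0(\xi)$ be a cutoff equal to one for $|\xi|\le\rho$ and zero for $|\xi|\ge2\rho$. Put

$$f=\varphi(s)-\Pi(x)-\omega^2\vartheta(\tau)S(\xi),\qquad w=1-\delta\,\zeta_0(\xi)\,\Theta\big(\tau-Q(\xi)\big).$$

There are three regions.

- For $|\xi|\ge2\rho$, we have $w=1$, and the $x$-component of $F$ has norm at least $\varepsilon_1$.
- For $\rho\le|\xi|\le2\rho$, that component has norm at least $(1-\delta)\rho/\omega$.
- For $|\xi|<\rho$, the $s$-component is $w\varphi'-\lambda s+O(\omega)$. By Eq. 12, its size exceeds $\varepsilon$ unless $|\tau-Q|<\tau_0$. In that remaining set, $|V|\ge c_0$ makes the $x$-component at least $(1-\delta)c_0/(2\omega)-\lambda\rho\omega^3$ in norm.

For small $\omega$, every $\varepsilon$-rest point again has $|V(\xi)|<c_0$. The range claim follows from $\varepsilon_1<\varepsilon^*$ and $\varepsilon_1^2/\lambda<2\Delta/3$. Finally, $\theta\mapsto w\nabla f/\lambda$ is continuous and bounded, so Brouwer's theorem gives an exact rest point. ∎

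## E Realization by GRPO and AdamW

### E.1 The expected group update

Let $\hat A_i=A_i/\operatorname{std}(r)$, with value zero when all rewards agree. Put $\bar a(r)=\mathbb E[\hat A_1\mid r_1=r]$. Let $\bar b(m)$ be $G$ times the expected length factor of the first answer, given $|o_1|=m$. Write $p_r$ and $q_m$ for the reward and length probabilities.

By independence and the score identity, the reward part of Eq. 1 is

$$\sum_{r,m}\bar a(r)\bar b(m)\nabla(p_rq_m)=\Big(\sum_m\bar b(m)q_m\Big)\big(\bar a(1)-\bar a(0)\big)\nabla p+\mathbb E[\hat A_1]\sum_m\bar b(m)\nabla q_m.$$

The last term vanishes because the advantages are exchangeable and sum to zero. Define $H$ by $H(0)=0$ and $H'(p)=\bar a(1)-\bar a(0)$. This derivative is a polynomial, positive on $[0,1]$ and symmetric about $1/2$. The scales in Table 1 follow.

### E.2 Proof of Proposition 3

By continuity of Eq. 6, Lemma 7 can be applied with a slightly smaller interval of scales. Precisely, choose $w_+<1$ and $\delta'<\delta$ with $w_+(1-\delta')>1-\delta$, such that the threshold for $(\delta',w_+\Delta)$ still exceeds $\varepsilon$. Take a hard instance $(\tilde f,\tilde w)$ for these parameters, and put $f=\tilde f/w_+$ and $w=w_+\tilde w$.

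The policy has two independent binary tokens, followed by forced tokens. The first decides correctness, with probability

$$p(\theta)=H^{-1}\big(H(p_0)+\ell(f(\theta)-f(0))\big).$$

Since $p_0\ge1/2$, symmetry gives $H(p_0)\ge\ell\Delta$. Hence $p$ stays in a compact subinterval of $(0,1)$.

The second token selects length $\ell'$ with probability $q(\theta)$, and length $\ell$ otherwise. In both rows of Table 1, the scale is a Bernstein polynomial in $q$ whose coefficients decrease strictly from $1$ to $\ell/\ell'$. It therefore has a smooth inverse, and we choose $q(\theta)$ to produce $w(\theta)$. This probability also stays away from $0$ and $1$.

Both logits have two bounded derivatives, and the expected update is $w\nabla f-\lambda\theta$. Queries to the policy are determined by queries to $(f,w)$, so Lemma 7 applies. ∎

**KL regularization.** Replace weight decay by the penalty

$$\beta\sum_t\Big(\frac{\pi_{\rm ref}}{\pi_\theta}-\log\frac{\pi_{\rm ref}}{\pi_\theta}-1\Big),\qquad\beta>0,$$

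averaged over the answers and without length weights. Let the reference be uniform on the free tokens and agree with the policy on the forced ones. A free token with logit $z$ contributes $\beta\nabla\log\cosh(z/2)$ to the expected penalty gradient.

Add a third independent token that affects neither reward nor length. Choose its logit $z_3>0$ so that

$$\beta\sum_{j=1}^3\log\cosh(z_j/2)=\lambda|\theta|^2/2+C.$$

For a large constant $C$, this defines a smooth $z_3$, because $z_1$ and $z_2$ are bounded. Its gradient grows at most linearly in $|\theta|$. The expected update is unchanged, so the same lower bound holds.

### E.3 Proof of Proposition 4

Eq. 7 has the form of Eq. 2, with $f=J/s_-$ and $W=\operatorname{diag}\big(s_-/(\sqrt{v_j}+\epsilon_A)\big)$. Theorem 1(a) and Proposition 2 give the upper bound. Their proofs do not use the Lipschitz continuity of $W$.

For the lower bound, take $(f_1,w_1)$ from Lemma 7 with $\lambda=\Delta=1$ and the given ratio $\varepsilon/\varepsilon^*$. With $\Delta'=\Delta/s_-$, set

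$$f(\theta)=\Delta'f_1\big(\theta\sqrt{\lambda/\Delta'}\big),\qquad w(\theta)=w_1\big(\theta\sqrt{\lambda/\Delta'}\big),\qquad J=s_-f.$$

This multiplies both the update and the threshold by $\sqrt{\lambda\Delta'}$. It also gives $|\nabla f|\le\sqrt{\lambda\Delta'}\sup|\nabla f_1|\le1/2$ when $\lambda\Delta'$ is small enough.

Put $a(\theta)=s_-/w(\theta)-\epsilon_A$. Then $a\ge s_-/2\ge|\partial_jJ|$. Let $g_j\in\{-a,a\}$ have mean $\partial_jJ$. This oracle is bounded and unbiased, and it can be simulated from $(f,w)$.

At a fixed $\theta$, Adam's bias-corrected second moment equals $a^2$ deterministically, and its bias-corrected first moment has mean $\nabla J$. The expected AdamW direction is therefore $w\nabla f-\lambda\theta$ for all momentum coefficients. Lemma 7 completes the proof. ∎
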